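# Smoothed Hardness of Model Extraction: Hiding a Key in a Perturbed ReLU Net

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU nets with one hidden layer can be learned from queries in polynomial time, and query attacks on deeper nets are usually justified by treating the weights as generic. We show that generic weights are not enough. Assuming local pseudorandom generators, no polynomial-time algorithm learns fully connected nets with four hidden layers under Gaussian inputs, even when every parameter is randomly perturbed and the algorithm receives exact outputs at points of its choice. With one more layer, this holds even when the noise is polynomially larger than every unperturbed weight. Assuming learning with errors, we also embed any Boolean circuit in a perturbed net whose real-valued outputs reveal no more than black-box access to the circuit. The analysis builds on correction functions, which were introduced to prove generalization bounds.

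## 1 Introduction

Model extraction asks whether a neural net can be copied by evaluating it on chosen inputs. For one hidden layer and Gaussian inputs, this is possible in polynomial time [8]. For two hidden layers it is possible under general position and some structural conditions [9]. For deeper nets there are practical attacks [4, 5, 24], whose analyses treat the weights as generic.

Deep nets with worst-case weights are cryptographically hard to learn from queries [7]. That result is proved for exact weights, many of them zero, so it leaves room for the hope that hard nets are degenerate. Smoothed analysis [25] makes the hope precise: an adversary chooses the net, and then every parameter receives independent noise. Smoothed nets are hard to learn from random examples [10], but that reduction cannot answer queries. To our knowledge, the following question has been open.

> Can smoothed deep ReLU nets be learned in polynomial time from queries?

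We answer it negatively, under standard cryptographic assumptions. The starting point is an idea of Wei, Chen and Ma [27]. They insert rounding layers, called *correction functions*, into a net that simulates a circuit. The simulation then remains correct on a ball in parameter space whose radius is inverse polynomial at any depth. They use this ball to bound sample complexity. We use it to make a hard instance survive smoothing.

Applying their construction to a pseudorandom function does not suffice, because it preserves only the predicted label. After smoothing, every neuron is connected to every neuron of the next layer. An exact real output can therefore contain a linear combination of key-dependent wires, and a reduction that lacks the key cannot compute it. We arrange that, at *every* point of the input space, either all key-dependent neurons output exactly zero, or the last hidden layer does.

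We obtain two results in this way. The first is superpolynomial hardness at four hidden layers, from local pseudorandom generators. The second uses homomorphic encryption to hide an arbitrary circuit in a deep net, and gives subexponential hardness under a subexponential assumption. The second construction has polynomial depth, so it needs the depth-independent error control that correction provides.

Both results extend to very large noise at the cost of one layer. If the net has $N$ neurons and its unperturbed parameters lie in $[-1,1]$, the noise may have standard deviation $N^{1/5}$.

### 1.1 Related works

The two closest results are [7] and [10]. Chen, Gollakota, Klivans and Meka [7] prove hardness with queries and Gaussian inputs, for worst-case weights. Daniely, Srebro and Vardi [10], building on [11], prove hardness with random Gaussian examples and inverse-polynomial noise. The device of keeping key-dependent neurons inactive on the examples that must be labeled comes from [10]. Their nets have three ReLU layers, one fewer than ours. Their assumption concerns local generators with constant distinguishing advantage, whereas we assume negligible advantage.

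Jagielski et al. [18] observe that *exact* extraction can require exponentially many queries, because a net can be nonzero on only a tiny region. Such a net is easy to approximate, so it gives no lower bound for our problem. Gerault, Hambitzer, Ronen and Shamir [12] show how to protect cryptographic computations in ReLU nets against real-valued queries, for exact weights. Like [7, 11, 12], we suppress the output near the boundaries of a discretization.

The parameter-space margin of [27] develops the all-layer margin of [28]. Our other ingredients are the tree construction of [14], the guessing of intermediate states to reduce depth [22], the expression of lattice decryption by quadratic threshold gates [21], homomorphic encryption as a defense against leakage [20], and replication as a defense against noise [26].

### 1.2 Notation

Let $\phi(z)=\max(z,0)$. A net with $L$ hidden layers computes
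$$F_\theta(x)=W_{L+1}\phi(\cdots\phi(W_1x+b_1)\cdots)+b_{L+1}\in\mathbb R .$$
The vector $\theta$ lists all entries of these matrices and biases, including the zero entries. The size $N$ is the number of neurons, counting inputs.

A *$\sigma$-noise* is a symmetric rational random variable $\Delta$, samplable in polynomial time, with $\mathbb E e^{t\Delta}\le e^{t^2\sigma^2/2}$ for all $t$. The main example is a Gaussian of standard deviation $\sigma$, truncated to any polynomial number of digits. Our results hold for every such noise law. Cryptographic security is against polynomial-size circuits unless stated otherwise.

## 2 Smoothed extraction

Since we prove lower bounds, we give the algorithm strong access and a weak goal.

**Definition 2.1 (Smoothed extraction).** Fix $0<\epsilon<1/4$. Let $F=F_{\theta_0+\Delta}$, where the entries of $\Delta$ are independent copies of a $\sigma$-noise. An algorithm is given the architecture and $\sigma$, and may adaptively request the exact value of $F$ at rational points. It *$\epsilon$-extracts* a class of $\sigma$-smoothed nets if, for every $\theta_0$ in the class, with probability at least $1/2$ it outputs a hypothesis $h$ with
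$$\mathbb E_{x\sim\mathcal N(0,I)}\,(h(x)-F(x))^2\le\left(\tfrac14-\epsilon\right)(\sup F-\inf F)^2 .$$

The hypothesis may be any Boolean circuit that reads a truncation of $x$ and returns a rational number. The constant at the midpoint of the range of $F$ already achieves the factor $1/4$. Hardness of this task therefore rules out both accurate learning and recovery of an equivalent net.

### 2.1 Background and tools

We work with circuits that use their secret in only one layer. A *gate* computes $\mathbb 1[\langle w,g\rangle+w_0\ge1]$ from the bits $g$ of the preceding layer, where $w$ and $w_0$ are integral.

**Definition 2.2 (Veto circuit).** Let $m\ge4$ be a perfect square. A veto circuit of depth $D\ge1$ receives $a\in[m]^d$ as the indicator bits $\mathbb 1[a_i=t]$. It has $D$ layers of *public* gates followed by one layer of *secret* gates. Its value $f(a)$ is $1$ if no secret gate fires, and $0$ otherwise.

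It has size at most $S$ if $d$, $m$, the number of gates, and every $\|w\|_1+|w_0|$ are at most $S$. Its *public part* consists of $d,m,S$, the public gates, and the number of secret gates.

To decode a real input $x\in\mathbb R^d$, put $u_i=\sqrt m\,x_i+m/2$ and $v_{i,t}=m(u_i-t)$ for $t=0,\dots,m$. Define
$$\Psi(x)=\sum_{i=1}^d\Big(\phi(-v_{i,0})+\phi(v_{i,m})+\sum_{t=0}^m\phi(2-|v_{i,t}|)\Big).\tag{2.1}$$
This penalty is positive when some $u_i$ is near an integer or outside $[0,m]$. If $\Psi(x)<1$, then every $u_i$ lies in $(0,m)$ and every $|v_{i,t}|$ exceeds $1$. In that case we set $a(x)=(\lceil u_i\rceil)_{i\le d}$.

Consider a net $F$ with output bias $b$, in which some neurons are marked secret. Let $F^\circ$ be the net obtained by deleting those neurons.

**Definition 2.3 (Sealing).** The net $F$ *seals* $f$ at scale $\kappa>0$ if the following hold for all $x\in\mathbb R^d$.

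1) If $\Psi(x)<1$ and $f(a(x))=1$, then $F(x)=F^\circ(x)$. Otherwise $F(x)=b$.

2) We have $-1/S\le F(x)/\kappa\le1+1/S$. If $\Psi(x)=0$, then $|F(x)/\kappa-f(a(x))|\le1/S$.

The first property is an exact identity. It lets us answer a query to $F$ with at most one query to $f$, without knowing the parameters that enter the secret neurons. Our main tool says that sealing can be made to survive perturbation.

**Theorem 2.4.** Let $f$ be computed by a veto circuit of depth $D$ and size at most $S$, where $S$ exceeds an absolute constant. Each of the following nets can be constructed in time $\mathrm{poly}(S)$.

(a) A net $\theta_0$ with $D+3$ hidden layers, size $O(S^2)$ and $\|\theta_0\|_\infty\le4S^2$, such that every $\theta$ with $\|\theta-\theta_0\|_\infty\le S^{-9}$ seals $f$ at scale $\kappa=1$.

(b) A net $\theta_0$ with $D+4$ hidden layers, size $N\le S^{C}$ and $\|\theta_0\|_\infty\le1$, together with a scale $\kappa$, such that for any $\sigma$-noise with $\sigma\le N^{1/5}$, the net $\theta_0+\Delta$ seals $f$ at scale $\kappa$ with probability at least $1-e^{-S}$.

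Here $C$ is an absolute constant. The secret neurons lie in one layer. The architecture, the scale, and all parameters except the incoming weights and biases of the secret neurons are computed from the public part alone.

We always smooth the net in (a) with $\sigma=S^{-10}$. By a union bound, it then also seals $f$ with probability at least $1-e^{-S}$.

The proof, in Section D, implements each public gate by the correction function of [27],
$$\zeta(z)=\phi(3z-1)-\phi(3z-2).\tag{2.2}$$
This function is $0$ for $z\le1/3$ and $1$ for $z\ge2/3$, so it discards the errors of earlier layers. It is also bounded, which controls the net on inputs that encode no valid $a$.

The next lemma converts an extraction algorithm into a statistical test.

**Lemma 2.5.** Consider veto circuits with $S\to\infty$ and $d/\sqrt m\to0$. Suppose an algorithm running in time $T$ $\epsilon$-extracts the smoothed nets of Theorem 2.4(a), or those of Theorem 2.4(b). It may even be given all perturbed parameters except those entering the secret neurons. Then there is a test, running in time $\mathrm{poly}(T,S)$, that takes a public part and an oracle $[m]^d\to\{0,1\}$ and has the following properties.

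1) Given the public part of a veto circuit and its function $f$, it accepts with probability at least $1/2-o(1)$.

2) Let $\pi$ be a fixed map on $[m]^d$ such that, for Gaussian $x$ and each value $y$, we have $\Pr[\Psi(x)=0,\ \pi(a(x))=y]\le\rho$. Let $g$ be a uniformly random Boolean function, independent of the public part. Given the oracle $g\circ\pi$, the test accepts with probability at most $S(T+S)\rho+o(1)$.

It remains to find pseudorandom functions that have veto circuits and stay pseudorandom when the public part is revealed.

## 3 Hardness of extracting constant-depth nets

Our first result uses pseudorandom generators in which each output bit reads a constant number of seed bits.

**Assumption 3.1 (Local generators).** For every integer $c>1$ there are a constant $\ell_0$ and maps $G:\{0,1\}^n\to\{0,1\}^{n^c}$, one for each $n$, with two properties. Each output bit depends on at most $\ell_0$ input bits. No polynomial-size circuit distinguishes the image of a uniform seed from a uniform string with non-negligible advantage.

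By self-composition, it is enough to have such a generator with output length $n^{1+\delta}$ for some $\delta>0$. The assumption goes back to Goldreich's candidate [13] and is used or studied in [1, 17, 19].

**Theorem 3.2.** Suppose Assumption 3.1 holds, and fix $0<\epsilon<1/4$.

(a) No algorithm running in time $\mathrm{poly}(N,B,1/\sigma)$ $\epsilon$-extracts the $\sigma$-smoothed nets with four hidden layers, size $N$ and $\|\theta_0\|_\infty\le B$.

(b) For any choice of $\sigma=\sigma(N)\le N^{1/5}$, no algorithm running in time $\mathrm{poly}(N)$ $\epsilon$-extracts the $\sigma$-smoothed nets with five hidden layers, size $N$ and $\|\theta_0\|_\infty\le1$.

Both statements remain true if the algorithm is given every perturbed parameter outside one fixed layer.

Part (b) includes $\sigma=1$, where the noise is as large as the largest weight the adversary may choose.

### 3.1 Proof sketch for Theorem 3.2

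We need a pseudorandom table that is larger than its veto circuit by an arbitrary polynomial. Fix a constant $r$ and put $m=n^{2r}$. Take a local generator with output length $mn$, and split its output into blocks $G_1,\dots,G_m$ of length $n$. Following [14], define
$$f_k(a_1,\dots,a_r)=\text{the first bit of }G_{a_r}\circ\cdots\circ G_{a_1}(k).$$

**Lemma 3.3.** For uniform $k\in\{0,1\}^n$, the truth table of $f_k$ is pseudorandom. For large $n$, the function $f_k$ has a veto circuit of depth $1$ and size at most $2rm$, whose public part does not depend on $k$.

The value $f_k(a)$ depends on a constant number of key bits. The address of each is found by following $r$ pointers through the public wiring of $G$. There are only $O(n^r)$ possible pointer sequences, so one layer of gates can check them all. The secret gates then read the addressed bits and veto the rejecting patterns.

The circuit has size $O(m)$ while the table has $m^r$ entries. Taking $r$ large compared with the exponent of the extraction algorithm makes Lemma 2.5 contradict pseudorandomness. Section B gives the details.

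## 4 Hiding arbitrary circuits in deep nets

At polynomial depth we can seal any Boolean computation. We use leveled homomorphic encryption with a simple decryption rule.

**Assumption 4.1 (Homomorphic encryption with linear decryption).** For every polynomial depth bound there is a semantically secure public-key encryption scheme, with security parameter $n$, that has the following evaluation procedure. Given the public key, a circuit $U$ within the depth bound, and encryptions of the bits of $y$, it deterministically computes in polynomial time a nonnegative integer vector $\chi$ satisfying
$$\mathrm{Dec}(\langle s,\chi\rangle)=U(y).$$
Here $s$ is a secret integer vector, and $\mathrm{Dec}:\mathbb Z\to\{0,1\}$ is public and computable in polynomial time. The dimension and the entries of $s$ and $\chi$ are bounded by $\mathrm{poly}(n)$.

Brakerski and Vaikuntanathan [3] construct such a scheme from the learning with errors assumption [23], with subexponential modulus-to-noise ratio. Their dimension-modulus reduction gives the polynomially bounded entries. Truncating the error distribution makes correctness perfect.

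Write $\mathrm{sgn}(x)=(\mathbb 1[x_i>0])_i$.

**Theorem 4.2.** Suppose Assumption 4.1 holds.

1) Fix a polynomial $q$. A randomized polynomial-time compiler maps any circuit $\Gamma:\{0,1\}^n\to\{0,1\}$, described by $q(n)$ bits, to a net of either type in Theorem 2.4, with $S=\mathrm{poly}(n)$. Except with negligible probability, the smoothed net $F$ satisfies
$$\mathbb E_{x\sim\mathcal N(0,I)}\big(F(x)/\kappa-\Gamma(\mathrm{sgn}(x))\big)^2=o(1).$$
Exact query access to $F$ is computationally indistinguishable from access to a polynomial-time simulator that is not given $\Gamma$ and makes at most one query to $\Gamma$ per answer.

2) Both parts of Theorem 3.2 hold for nets of unrestricted depth. Suppose further that the encryption scheme resists circuits of size $2^{n^{\delta}}$ with advantage $2^{-n^\delta}$, for some $\delta>0$. Then for some $\delta'>0$ the lower bounds hold against time $2^{M^{\delta'}}$, where $M=NB/\sigma$ in (a) and $M=N$ in (b).

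### 4.1 Proof sketch for Theorem 4.2

The public gates contain an encryption of the description of $\Gamma$. From it they compute an encryption $\chi$ of $\Gamma(\mathrm{sgn}(x))$. Anything that leaks from these gates is harmless by semantic security.

The integer $\langle s,\chi\rangle$ has polynomially many possible values. For each value $t$ that decrypts to $0$, one secret gate tests whether $(\langle s,\chi\rangle-t)^2=0$. This test is linear in the pairwise products of the bits of $\chi$.

Homomorphic evaluation has polynomial depth, so multiplying the Lipschitz constants of the layers would certify only an exponentially small perturbation. Theorem 2.4 avoids this loss. Section C gives the proof.

## 5 Conclusion

Random perturbation of the weights does not make deep ReLU nets learnable from queries, even when the noise dominates every individual weight. Under our assumptions, a polynomial-time guarantee for deep extraction must use some property that smoothing does not supply.

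Our nets are constant on a large part of the input space, and we make no claim about typical trained nets. The proofs use the exact zeros of the ReLU, so they do not cover leaky or smooth activations. They also do not decide the smoothed problem for two or three hidden layers. Subexponential hardness at constant depth is a further question, for which the pseudorandom function candidates of [2] may be useful.

## A Proofs for Section 2

We prove Lemma 2.5 here and Theorem 2.4 in Section D.

If $\Psi(x)>0$, then for some $i$ either $|x_i|>\sqrt m/2$, or $u_i$ is within $2/m$ of one of $0,\dots,m$. The second condition confines $x_i$ to a set of length at most $5/\sqrt m$. Hence, for Gaussian $x$,
$$\Pr[\Psi(x)>0]=O(d/\sqrt m).\tag{A.1}$$

*Proof of Lemma 2.5.* Call the oracle $\mathcal O$. The test constructs the public parameters and samples their noise, which determines $F^\circ$ and $b$. It runs the extraction algorithm for at most $T$ steps. It answers a query $x$ with $F^\circ(x)$ if $\Psi(x)<1$ and $\mathcal O(a(x))=1$, and with $b$ otherwise. It rejects if no hypothesis is returned.

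Given a hypothesis $h$, let $\hat h$ be $h/\kappa$ clipped to $[0,1]$. The test draws $S$ fresh Gaussian points. It assigns a point $x$ the loss $(\hat h(x)-\mathcal O(a(x)))^2$ if $\Psi(x)=0$, and the loss $1/4$ otherwise. It accepts if the average loss is at most $1/4-\epsilon/2$. Sampling these points to $\mathrm{poly}(T,S)$ digits changes the acceptance probability by $o(1)$.

For 1), the simulated answers are exactly those of the smoothed net whenever that net seals $f$. So with probability at least $1/2-o(1)$, the net seals $f$ and $h$ meets the guarantee of Definition 2.1. In that event $\sup F-\inf F\le\kappa(1+2/S)$. Clipping cannot increase the distance to a bit. By the triangle inequality and (A.1), the expected loss is at most
$$\Big(\sqrt{1/4-\epsilon}\,(1+2/S)+1/S\Big)^2+o(1)=1/4-\epsilon+o(1).$$
Hoeffding's inequality [16] proves 1).

For 2), consider the test points with $\Psi=0$. Except with probability $S(T+S)\rho$, their values of $\pi(a(x))$ are distinct and differ from all values queried while running the algorithm. Conditionally on this event, the points and $h$, their labels are independent uniform bits. The losses are then independent, and each has mean at least $1/4$. Hoeffding's inequality proves 2). ∎

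## B Proofs for Section 3

*Proof of Lemma 3.3.* Consider the $m$-ary tree of depth $r$ with root label $k$, in which a node labeled $k'$ has children labeled $G_1(k'),\dots,G_m(k')$. Going down the tree, replace the labels of each node's children by uniform strings, one node at a time. Each replacement is indistinguishable by the security of $G$. There are polynomially many nodes because $r$ is constant. The leaf labels, and hence the truth table of $f_k$, are therefore pseudorandom.

For the circuit, append the constants $0$ and $1$ to every label, so that labels have length $n'=n+2$. Let $\ell=\ell_0+2^{\ell_0}$. Let $P$ be the predicate on $\ell$ bits that evaluates a supplied truth table at a supplied $\ell_0$-bit argument. Truth table entries can be read from the appended constants. So there is a map $\omega:[m]\times[n']\times[\ell]\to[n']$, depending only on $G$, such that for every extended label $k'$,
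$$G_t(k')_p=P\big(k'_{\omega(t,p,1)},\dots,k'_{\omega(t,p,\ell)}\big).$$

Given $a\in[m]^r$ and $j\in[\ell]^r$, define pointers by
$$p_r=1,\qquad p_{i-1}=\omega(a_i,p_i,j_i)\quad(i=r,\dots,1),\tag{B.1}$$
and put $\xi_j=k_{p_0}$. Unrolling the recursion gives $f_k(a)=Q((\xi_j)_j)$, where $Q$ is the complete depth-$r$ formula of $P$-gates. In particular, $Q$ depends on neither $a$ nor $k$.

For each $j$ and each candidate sequence $p=(p_0,\dots,p_{r-1})\in[n']^r$, with $p_r=1$, create the public gate
$$g_{j,p}=\mathbb 1\Big[\sum_{i=1}^r\ \sum_{t:\ \omega(t,p_i,j_i)=p_{i-1}}\mathbb 1[a_i=t]-(r-1)\ge1\Big].$$
It fires exactly when $p$ satisfies (B.1). Thus $\xi_j=\sum_pk_{p_0}g_{j,p}$.

For each $\beta\in Q^{-1}(0)$, create a secret gate that fires when
$$1-\sum_j\big(\beta_j(1-\xi_j)+(1-\beta_j)\xi_j\big)\ge1 .$$
This is an integer affine condition on the public gates, and it says that $\xi=\beta$. So no secret gate fires exactly when $f_k(a)=1$.

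The number of gates and the coefficient sum of each secret gate are $O(n^r)$, with constants depending on $r$ and $\ell$. The coefficient sum of each public gate is at most $rm+r$. Since $m=n^{2r}$, the size is at most $2rm$ for large $n$. ∎

*Proof of Theorem 3.2.* Suppose an algorithm contradicts (a) or (b). The exponents in Theorem 2.4 are absolute. So on the corresponding nets the algorithm runs in time $T\le S^c$, for an integer $c\ge1$ that depends only on the algorithm.

Apply Lemma 3.3 with $r=2c+4$, so that $d=r$, $D=1$ and $S=2rm$. The nets have four hidden layers in case (a) and five in case (b).

Apply Lemma 2.5 with $\pi$ the identity. Each value of $a(x)$ confines $x$ to a cube of side $m^{-1/2}$, so we may take $\rho=m^{-r/2}$. Then $S(T+S)\rho=O(1/m)$. The test accepts the table of $f_k$ with probability at least $1/2-o(1)$, and a uniform table with probability $o(1)$. It has polynomial size and does not depend on $k$. This contradicts Lemma 3.3.

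The last assertion holds because Lemma 2.5 permits revealing all parameters that do not enter the secret layer. ∎

## C Proof of Theorem 4.2

**The compiler.** Take $d=n$ and $m=4n^4$. For $y\in\{0,1\}^n$, let $U_y$ be a universal circuit mapping the description of $\Gamma$ to $\Gamma(y)$. Generate keys for the depth of these circuits, and encrypt the description of $\Gamma$.

The first public layer computes $y_i=\mathbb 1[a_i>m/2]$. If $\Psi(x)<1$ and $a=a(x)$, then $y=\mathrm{sgn}(x)$. The following layers homomorphically evaluate $U_y$, with the public key and the encrypted description hardwired, and obtain the binary representation of $\chi$. The last public layer computes all pairwise products of these bits, including the bits themselves. AND, OR, NOT and identity are all gates in our sense, so this is a layered circuit of polynomial size.

Let $Z=\mathrm{poly}(n)$ be a public bound on $|\langle s,\chi\rangle|$. For each integer $t\in[-Z,Z]$ with $\mathrm{Dec}(t)=0$, add a secret gate that fires when
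$$1-(\langle s,\chi\rangle-t)^2\ge1 .$$
The left side is affine in the last public layer, with polynomially bounded integer coefficients. By correctness of the scheme, the veto circuit computes $\Gamma(y)$. Its size is bounded by a fixed polynomial $S$, and its public part is computed from the public key and the ciphertexts alone. Now apply Theorem 2.4.

**Proof of 1).** The smoothed net seals the veto circuit except with probability $e^{-S}$. The error bound follows from the second sealing property and (A.1).

By the first sealing property, all queries can be answered exactly from the public part, the noise on the public parameters, and one call to $\Gamma$ per query. This procedure does not use the secret key. The simulator runs the same procedure, but builds the public part from an encryption of $0^{q(n)}$. A distinguisher between the two procedures, with $\Gamma$ hardwired, would break semantic security.

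**Proof of 2).** Secure encryption implies one-way functions, and hence a pseudorandom function family $\Gamma_k:\{0,1\}^n\to\{0,1\}$ with polynomial-size circuits [14, 15]. Compile $\Gamma_k$ for a random $k$, and suppose the resulting nets can be extracted in time $T$. Run the test of Lemma 2.5 in three experiments, with $\pi(a)=(\mathbb 1[a_i>m/2])_i$.

1. Use the true public part and the oracle $\Gamma_k\circ\pi$. The test accepts with probability at least $1/2-o(1)$.
2. Keep the oracle, but build the public part from an encryption of zeros. By semantic security, the acceptance probability changes negligibly.
3. Also replace $\Gamma_k$ by a uniformly random function. The public part is already independent of $k$, so by pseudorandomness the probability again changes negligibly.

In the third experiment, Lemma 2.5 applies with $\rho=2^{-n}$. The test accepts with probability at most $S(T+S)2^{-n}+o(1)$. For polynomial $T$ this is a contradiction.

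Under the subexponential assumption, the constructions of [14, 15] give subexponentially secure pseudorandom functions. We have $M\le\mathrm{poly}(n)$. So for small enough $\delta'$ and $T=2^{M^{\delta'}}$, the test is within both security bounds and $S(T+S)2^{-n}=o(1)$. The same contradiction follows. ∎

## D Sealing via correction functions

This section proves Theorem 2.4. Throughout, $S$ is sufficiently large, implicit constants are absolute, and $\Psi=\Psi(x)$. Note that $D\le S$. From (2.1),
$$|v_{i,t}|\le m^2+\Psi,\qquad |x_i|\le m+\Psi.\tag{D.1}$$

**The base net.** A *pair* with argument $z$ consists of the neurons $\phi(3z-1)$ and $\phi(3z-2)$. The next layer reads their difference, which is $\zeta(z)$.

- Layer $1$ has a pair with argument $v_{i,t}$ for every $i,t$. It also has the neurons $\phi(v_{i,t}+2)$, $\phi(v_{i,t})$, $\phi(v_{i,t}-2)$ and $\phi(-v_{i,0})$. The indicator $\mathbb 1[a_i=t]$ is read as $\zeta(v_{i,t-1})-\zeta(v_{i,t})$.
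- Layers $2,\dots,D+1$ have one pair for each public gate, with argument $z=\langle w,g\rangle+w_0$.
- Layer $D+2$ has a secret neuron $\phi(2z-1)$ for each secret gate, with $z$ defined in the same way.
- Each of the layers $2,\dots,D+2$ also has a *guard* neuron. The first guard computes $\phi(\Psi)$, and each later guard applies $\phi$ to the previous one.
- Layer $D+3$ has a single neuron, whose value is the output:
$$Y=\phi\Big(1-2\cdot\text{guard}-2\sum\text{secret neurons}\Big).$$

The first guard is available because $\phi(2-|v|)=\phi(v+2)-2\phi(v)+\phi(v-2)$. Thus $\Psi$ is a linear combination of layer $1$, with coefficients of total magnitude at most $6S^2$. The net has size $O(S^2)$, and its parameters are bounded by $K=4S^2$.

**Definition D.1 (Noisy run).** Put $\tau=S^{-4}(1+\Psi)$. A noisy run at $x$ assigns each hidden neuron a value $\phi(\nu+e)$ with $|e|\le\tau$. Here $\nu$, the neuron's *nominal input*, is its unperturbed affine function applied to the values assigned to the preceding layer.

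The tolerance grows with $\Psi$ so that it can cover queries of arbitrarily large norm.

**Lemma D.2.** Every noisy run has the following properties. The first also holds for a run defined on only an initial segment of the layers.

1) All values are $O(S^2)(1+\Psi)$.

2) If $\Psi\ge1$, or if $\Psi<1$ and $f(a(x))=0$, then the nominal input of $Y$ is less than $-\tau$.

3) If $\Psi<1$ and $f(a(x))=1$, then every secret neuron has nominal input less than $-\tau$, and $Y\le1+\tau$. If moreover $\Psi=0$, then $Y\ge1-O(S^{-2})$.

*Proof.* The difference of a pair with argument $z$ is within $2\tau$ of $\zeta(z)\in[0,1]$, however large $z$ is. So every gate input has magnitude at most $1+4\tau$, and every gate argument has magnitude at most $S(1+4\tau)$. Since $\phi$ is $1$-Lipschitz, every guard satisfies
$$|\text{guard}-\Psi|\le(6S^2+D+1)\tau\le8S^{-2}(1+\Psi).\tag{D.2}$$
All values are nonnegative, so $Y\le1+\tau$. Together with (D.1), these bounds prove 1).

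Suppose $\Psi\ge1$. Then $1-2\Psi\le-(1+\Psi)/2$. By (D.2), the nominal input of $Y$ is at most
$$-\big(\tfrac12-16S^{-2}\big)(1+\Psi)<-\tau .$$

Now suppose $\Psi<1$, so that $\tau<2S^{-4}$. Every $|v_{i,t}|$ exceeds $1$, so each indicator is read with error at most $4\tau$. If the inputs of a public gate have error at most $4\tau$, then its argument $z$ is within $4S\tau<1/3$ of the correct integer. Hence $\zeta(z)$ is exactly the correct bit, and the pair reports it with error at most $2\tau$. By induction this holds in every public layer, with no accumulation over depth.

The nominal input of a secret neuron is therefore within $8S\tau$ of an odd integer, which is positive exactly when its gate fires. If some gate fires, its neuron has value at least $3/4$, and the nominal input of $Y$ is at most $-1/2$. This completes 2).

If no gate fires, all secret nominal inputs are less than $-\tau$, so all secret neurons vanish. The lower bound on $Y$ in 3) then follows from (D.2). ∎

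*Proof of Theorem 2.4(a).* Let $\theta_0$ be the base net and let $\|\theta-\theta_0\|_\infty\le S^{-9}$. We show by induction on the layers that the computation of $F_\theta$ at any $x$ is a noisy run.

Each neuron has $O(S^2)$ inputs. By (D.1) or Lemma D.2(1), each input has magnitude $O(S^2)(1+\Psi)$. The perturbation therefore changes the pre-activation by $O(S^{-5})(1+\Psi)\le\tau$, which closes the induction.

In case 2) of Lemma D.2 we get $Y=0$, so $F_\theta(x)=b$. In case 3), all secret neurons vanish, so $F_\theta(x)=F_\theta^\circ(x)$. This is the first sealing property. The output weight is within $S^{-9}$ of $1$ and $|b|\le S^{-9}$, so the bounds on $Y$ give the second. ∎

*Proof of Theorem 2.4(b).* We replicate the base net and show that the averages over copies form a noisy run.

**Construction.** Write $\tilde x=(x,1)$. First make two changes to the base net.

- Add a layer $0$ with the neurons $\phi(\pm\tilde x_i)$, and let layer $1$ read $\tilde x_i$ as $\phi(\tilde x_i)-\phi(-\tilde x_i)$.
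- Add a *unit* neuron to each of the layers $1,\dots,D+2$, carrying the constant $\tilde x_{d+1}=1$ forward. Replace each bias after layer $0$ by a weight on the constant supplied by the preceding layer.

Now replace each hidden neuron by $R=S^A$ copies, where $A$ is an absolute constant chosen below. Copies in layer $0$ keep their parameters. In every later layer, including the output, an edge of weight $W$ becomes a complete set of edges of weight $W/K$ between the copies, and the biases are zero. Copies of secret neurons are secret.

All parameters lie in $[-1,1]$, and $R\le N\le O(S^2)R$. Put $\lambda=R/K$ and $\kappa=\lambda^{D+4}$. A $\sigma$-noise is also a $\sigma'$-noise for $\sigma'\ge\sigma$, so we may take $\sigma=N^{1/5}$.

**A uniform bound on the noise at each neuron.** Fix a neuron. Let $\delta$ be the noise on its incoming weights and bias, and let $H(x)$ be the preceding layer of the perturbed net. We claim that with probability $1-e^{-\Omega(S^4)}$, for all neurons and all $x$,
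$$|\langle\delta,(H(x),1)\rangle|\le\sigma S^3\,\|(H(x),1)\|_2 .\tag{D.3}$$

Condition on the noise in the earlier layers, which is independent of $\delta$. Any $N$ affine functions on $\mathbb R^d$ realize at most $(N+1)^d$ patterns of positivity. Applying this layer by layer, the earlier layers have at most $(N+1)^{d(D+4)}=\exp(O(S^2\log S))$ activation patterns. For each pattern, $(H(x),1)$ is a linear function of $\tilde x$, so it lies in a fixed subspace of dimension at most $d+1$.

Choose an orthonormal basis of each subspace. The inner product of $\delta$ with a basis vector exceeds $\sigma S^2$ in magnitude with probability at most $2e^{-S^4/2}$. A union bound and Cauchy–Schwarz prove (D.3). For neurons in layer $0$, it also gives $\|\delta\|_2\le\sigma S^3$.

**Recovering the input.** Let $H_i^\pm(\tilde x)$ be the average of $\phi(\pm\tilde x_i+\langle\delta,\tilde x\rangle)$ over the corresponding $R$ copies in layer $0$. The noise is symmetric and $\phi(z)-\phi(-z)=z$, so $\mathbb E[H_i^+-H_i^-]=\tilde x_i$. We claim that with probability $1-e^{-\Omega(S^4)}$, for all $i$ and $x$,
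$$|H_i^+(\tilde x)-H_i^-(\tilde x)-\tilde x_i|\le\sigma S^4R^{-1/2}\|\tilde x\|_2 .\tag{D.4}$$

By positive homogeneity it suffices to treat unit vectors in $\mathbb R^{d+1}$. At a fixed unit vector, the centered summands are independent and $O(\sigma)$-subgaussian. So each average is within $\sigma S^2R^{-1/2}$ of its mean, except with probability $e^{-\Omega(S^4)}$ [6, Chapter 2]. Take a union bound over a $1/R$-net of the sphere with at most $(3R)^{d+1}$ points. On the event (D.3), the averages and their means are $(1+\sigma S^3)$-Lipschitz, which extends the estimate to the whole sphere and proves (D.4).

**The averages form a noisy run.** Assume (D.3) and (D.4), and fix $x$. Divide the values in layer $l$ by $\lambda^l$. After this normalization, a copy's pre-activation is the sum of two terms. The first is the original linear function applied to the averages over copies in the preceding layer. The second is the noise term $\lambda^{-l}\langle\delta,(H(x),1)\rangle$.

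Below, the exponents in $\mathrm{poly}(S)$ do not depend on $A$ or $D$. We maintain by induction that the averages form a noisy run of the base net, and that all normalized values are at most $\sigma S^6(1+\Psi)$. The latter bound holds in layer $0$ by (D.1) and (D.3).

If it holds in layer $l-1$, then (D.3) bounds each noise term in layer $l$ by
$$\mathrm{poly}(S)\,\frac{\sigma^2\sqrt N}{R}\,(1+\Psi)\le\mathrm{poly}(S)\,R^{-1/10}(1+\Psi)=:\tau' .$$
The error in (D.4) is also at most $\tau'$. It follows that the unit averages stay within $(D+3)\tau'$ of $1$. Hence each copy of a base neuron has pre-activation within $\mathrm{poly}(S)\,\tau'$ of its nominal input $\nu$. Choose $A$ so that this is at most $\tau$.

Each such copy now has a value between $\phi(\nu-\tau)$ and $\phi(\nu+\tau)$. By continuity, their average equals $\phi(\nu+e)$ for some $|e|\le\tau$, so the noisy run extends to layer $l$. Lemma D.2(1) bounds the averages, every copy is within $2\tau$ of its average, and the unit copies are within $\tau$ of $1$. This restores the bound on the values and closes the induction. The same estimate at the output neuron gives $|F(x)/\kappa-Y|\le\tau$, where $Y$ now denotes the average over its copies.

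**Sealing.** In case 2) of Lemma D.2, *every* copy of $Y$ has negative pre-activation. The last hidden layer contains nothing else, so $F(x)=b$. Applying (D.3) with $H(x)=0$ gives $|b|\le\sigma S^3\le\kappa/S$.

In case 3), *every* copy of every secret neuron has negative pre-activation, so $F(x)=F^\circ(x)$. Here $\tau<2S^{-4}$, and the bounds on $Y$ give the required bounds on $F(x)/\kappa$.

The events (D.3) and (D.4) hold together with probability at least $1-e^{-S}$, and they cover all $x$ at once. On these events the perturbed net seals $f$. ∎
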